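\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Matrix Deviation Inequality\\ for the $\ell_p$-Quasi-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sheu and Wang proved the matrix deviation inequality for the $\ell_p$-norm, $1\le p<\infty$, and matrices with i.i.d.\ sub-Gaussian entries. We treat the remaining range $0<p<1$. For every entry distribution we determine, up to constants, the largest deviation over subsets of the sphere of given Gaussian complexity. It follows that the inequality of Sheu and Wang holds for an exponent $p>0$ if and only if the normalized weighted sums of the entries have uniformly bounded moments of order $2p-2$. The range of validity is exactly $p>1/2$ for entries with a bounded density, and exactly $p\ge1$ for entries with an atom. We also obtain Johnson--Lindenstrauss embeddings of arbitrary sets into $\ell_p^m$ for $p<1$.
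\end{abstract}

\tableofcontents

\section{Introduction}

Let $A$ be an $m\times n$ random matrix and let $f$ be a function on $\R^m$. A matrix deviation inequality bounds the distance from $f(Ax)$ to its typical value, simultaneously for all $x$ in a bounded set $T\subseteq\R^n$. The size of $T$ is measured by
\[
\gamma(T)=\E\sup_{x\in T}|\ip gx|,\quad g\sim\mathscr N(0,I_n),
\qquad\text{and}\qquad \rad(T)=\sup_{x\in T}\|x\|_2 .
\]
When $A$ is Gaussian and $f$ is a norm, the expected uniform deviation is at most $C\Lip(f)\gamma(T)$, by an argument of Schechtman \cite{Schechtman}; see \cite[Theorem 11.1.5]{V}. Liaw, Mehrabian, Plan and Vershynin \cite{LMPV} proved such a bound for sub-Gaussian matrices and the Euclidean norm, and Sheu and Wang \cite{SW} extended it to $\ell_p$-norms.

Throughout, $\xi$ is a random variable with mean zero, variance one and $\|\xi\|_{\psi_2}\le K$, and the entries of $A$ are independent copies of $\xi$. We write $A_i$ for the $i$th row and set, for $0<p<\infty$,
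\[
\Delta_p(T)=\sup_{x\in T}\Bigl|\|Ax\|_p-m^{1/p}\|A_1x\|_{L^p}\Bigr|.
\]

\begin{theorem}[Sheu and Wang \cite{SW}]\label{old}
For $1\le p<\infty$ there is a constant $C=C_{p,K}$ such that, for all $m$, $n$ and $T$,
\begin{equation}\label{SWineq}
\|\Delta_p(T)\|_{\psi_2}\le C\,m^{\max\{\frac1p-\frac12,\,0\}}\,\gamma(T).
\end{equation}
\end{theorem}

The range $p\ge1$ has since been studied in the language of $L^p$ empirical processes. Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} obtained sharp bounds for $p\ge2$, Abdalla and Vershynin \cite{AV} gave a simpler proof of the resulting tensor inequality through matrix deviation, and Shang \cite{Shang} treated $1\le p\le2$. Sharp bounds for all $p>0$ are asked for in \cite[Remark 2.4]{ACS}. For $p<1$ the function $\|\cdot\|_p$ is neither convex nor Lipschitz. Net arguments handle special sets, such as the sparse vectors in the work of Chartrand and Staneva \cite{CS}. We know of no sharp earlier bound in terms of $\gamma(T)$, even for Gaussian matrices.

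\paragraph{Main Results.}
Below $p=1$ the answer depends on the law of $\xi$. Let $\mathscr X$ be the family of all sums $\sum_{j\le n}x_j\xi_j$, where $n\ge1$, $x\in S^{n-1}$, and the $\xi_j$ are independent copies of $\xi$. For $0<p\le1$ and $\eta>0$, put
\[
M_p(\eta)=\sup_{X\in\mathscr X}\bigl\|(|X|+\eta)^{p-1}\bigr\|_{L^2}.
\]
The function $\eta^{2-p}M_p(\eta)$ increases continuously from $0$ to $\infty$ (see Section \ref{upper}). For $\epsilon>0$ we may therefore define
\begin{equation}\label{Lambda}
\Lambda_p(\epsilon)=M_p(\eta),\qquad\text{where}\quad \eta^{2-p}M_p(\eta)=\min\{\epsilon,1\}.
\end{equation}
Note that $\Lambda_1\equiv1$. Our main theorem says that $\Lambda_p$ is the exact correction to (\ref{SWineq}).

\begin{theorem}\label{main}
Let $0<p\le1$.
\begin{enumerate}[label=(\roman*)]
\item For every bounded $T\subseteq\R^n$ with $R=\rad(T)>0$,
\begin{equation}\label{goal}
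\|\Delta_p(T)\|_{\psi_2}\le C_{p,K}\,\Lambda_p\Bigl(\frac{\gamma(T)}{R\sqrt m}\Bigr)\,m^{\frac1p-\frac12}\,\gamma(T).
\end{equation}
The same bound holds with the centering $\E\|Ax\|_p$.
\item For every such law $\xi$ and all $2\le\Gamma\le\sqrt m$,
\[
\sup_{n\ge1}\ \sup_{T\subseteq S^{n-1},\ \gamma(T)\le\Gamma}\E\Delta_p(T)
\ \asymp\ \Lambda_p\Bigl(\frac{\Gamma}{\sqrt m}\Bigr)\,m^{\frac1p-\frac12}\,\Gamma ,
\]
with implied constants depending only on $p$ and $K$.
\end{enumerate}
\end{theorem}

This determines the full range of validity of Theorem \ref{old}.

\begin{corollary}\label{iff}
Let $0<p<\infty$. Inequality (\ref{SWineq}) holds with a constant independent of $m$, $n$ and $T$ if and only if
\begin{equation}\label{condition}
\sup_{X\in\mathscr X}\E|X|^{2p-2}<\infty .
\end{equation}
\end{corollary}

With $\epsilon=\Gamma/\sqrt m$, the worst-case relative error in Theorem \ref{main}(ii) is of order $\epsilon\Lambda_p(\epsilon)$. It can be computed for the two most common classes of distributions.

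\begin{corollary}\label{rates}
Let $0<p<1$ and $0<\epsilon\le1$. If $\xi$ has a bounded density, then
\begin{equation}\label{densityrates}
\epsilon\Lambda_p(\epsilon)\asymp
\begin{cases}
\epsilon, &\text{if } 1/2<p<1,\\
\epsilon\sqrt{\log(e/\epsilon)}, &\text{if } p=1/2,\\
\epsilon^{2(1+p)/3}, &\text{if } 0<p<1/2.
\end{cases}
\end{equation}
If $\xi$ has an atom, then $\epsilon\Lambda_p(\epsilon)\asymp\epsilon^p$. The implied constants depend on $p$ and on the law of $\xi$. The lower bounds in (\ref{densityrates}) hold for every law, so (\ref{SWineq}) always fails for $p\le1/2$.
\end{corollary}

Thus Theorem \ref{old} extends without loss to $p>1/2$ for Gaussian or uniform entries, and to no $p<1$ for random signs. We also get an embedding theorem for arbitrary, possibly infinite, sets.

\begin{corollary}\label{JL}
Let $0<p<1$, $0<\theta<1$ and $T\subseteq\R^n$. Let $\Gamma\ge1$ be an upper bound for the Gaussian complexity of $\{(x-y)/\|x-y\|_2: x,y\in T,\ x\ne y\}$. Suppose that $\xi$ has a bounded density and
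\[
m\ge C_{p,\xi}\,\Gamma^2\cdot
\begin{cases}
\theta^{-2}, &\text{if } p>1/2,\\
\theta^{-2}\log(e/\theta), &\text{if } p=1/2,\\
\theta^{-3/(1+p)}, &\text{if } p<1/2.
\end{cases}
\]
Then, with probability at least $1-2e^{-\Gamma^2}$, all distinct $x,y\in T$ satisfy
\[
1-\theta\le\frac{\|A(x-y)\|_p}{m^{1/p}\|A_1(x-y)\|_{L^p}}\le1+\theta .
\]
For an arbitrary law, $m\ge C_{p,K}\Gamma^2\theta^{-2/p}$ suffices.
\end{corollary}

\begin{remark}
As $p\to0$, the factor $\theta^{-3/(1+p)}$ approaches the factor $\theta^{-3}$ found by Dirksen, Mendelson and Stollenwerk \cite{DMS} for random hyperplane tessellations. Our lower bound uses the same mechanism as theirs: $A$ maps a tiny ball of very high dimension almost onto a Euclidean ball of $\R^m$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{main}(i) does not use independence within a row. It applies to i.i.d.\ mean-zero isotropic sub-Gaussian rows, with $\mathscr X=\{A_1x:x\in S^{n-1}\}$. We have not optimized the dependence on $p$ or $K$.
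\end{remark}

\paragraph{Heuristics.}
Replace $|t|^p$ by $\max\{|t|,\eta\}^p$. The contraction principle then costs the largest slope of this function, and gives the relative error $\epsilon\eta^{p-1}+\eta^p$, which is of order $\epsilon^p$ at best. We want to pay only for the $L^2$ norm of the slope, which is of order $M_p(\eta)$.

Along a link $y\to y'$ of a chain, the slope at $A_1y$ is multiplied by the increment $A_1(y'-y)$. These are dependent, and the increment may be unusually large on the rare event that $A_1y$ is near zero. Separating them by H\"older's inequality would not give the exact condition (\ref{condition}). Instead we chain through the barycenters of cells whose covariance matrices have small operator norm. The links leaving such a barycenter point in many directions, and on average they stay sub-Gaussian on a given rare event (Lemma \ref{decouple}).

The cells come from a version of the correlation rounding argument of \cite{RT}; see also \cite{Eldan}. Averaging over the law of the maximizer is an idea of Fernique; see \cite[Chapter 3]{Talagrand}. Splitting a link according to the size of its multiplier follows the approach of Mendelson \cite{Mendelson}.

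\section{Sub-Gaussian Random Vectors}

\begin{definition}
For a random variable $Y$, let $\|Y\|_{\psi_2}=\inf\{t>0:\E\exp(Y^2/t^2)\le2\}$.
\end{definition}

Let $a=A_1^{\mathsf T}$. Then $\E\ip ax^2=\|x\|_2^2$, and $\|\ip ax\|_{\psi_2}\le CK\|x\|_2$ by \cite[Proposition 2.6.1]{V}. From now on, $C$ and $c$ denote positive constants that depend only on $K$, unless stated otherwise. For a matrix, $\|\cdot\|$ is the operator norm. We quote four results.

\begin{proposition}\label{tools}
Let $T\subseteq\R^n$ be bounded and $u,h\ge0$.
\begin{enumerate}[label=(\alph*)]
\item (Majorizing measures \cite[Theorem 2.10.1]{Talagrand}.) There are successively finer partitions $\mathscr A_l$ of $T$, $l\ge0$, with $|\mathscr A_l|\le2^{2^l}$ and
\[
\sup_{x\in T}\sum_{l\ge0}2^{l/2}\diam\mathscr A_l(x)\le C_0\gamma(T).
\]
Here $\mathscr A_l(x)$ is the cell containing $x$, and $C_0\ge1$ is absolute.
\item (Talagrand's comparison \cite[Theorems 8.5.5 and 8.6.1]{V}.) For every seminorm $f$ on $\R^n$, with probability at least $1-2e^{-u^2}$,
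\[
f(a)\le C\bigl(\E f(g)+u\Lip(f)\bigr).
\]
\item (\cite[Theorem 1.4]{LMPV}.) If $T\subseteq S^{n-1}$, then with probability at least $1-2e^{-u^2}$ we have $\sup_{x\in T}\|Ax\|_2\le\sqrt m+C(\gamma(T)+u)$.
\item (Bernstein's inequality \cite[Theorem 2.10]{BLM}.) If the $Y_i$ are independent and $\sum_i\E|Y_i|^k\le\frac12k!\,vb^{k-2}$ for all integers $k\ge2$, then $|\sum_i(Y_i-\E Y_i)|\le\sqrt{2vh}+bh$ with probability at least $1-2e^{-h}$.
\end{enumerate}
\end{proposition}

The first lemma separates a weight from an increment whose direction is random and well spread.

\begin{lemma}\label{decouple}
There is $C_1\ge1$, depending only on $K$, with the following property. Let $z$ be a random vector independent of $a$, with $\|z\|_2\le1$, and let $\sigma^2=\|\E zz^{\mathsf T}\|$. Then every nonnegative function $H=H(a)$ in $L^2$ satisfies
\[
\E\bigl[H\exp(\ip az^2/C_1^2)\bigr]\le2\bigl(\E H+\sigma^2\|H\|_{L^2}\bigr).
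\]
\end{lemma}

\begin{proof}
For an integer $k\ge1$, consider the seminorm $f_k(v)=(\E_z\ip vz^{2k})^{1/(2k)}$. Jensen's inequality gives $\E f_k(g)\le\sqrt{2k}$. For a unit vector $v$ we have $\ip vz^{2k}\le\ip vz^2$, so $\Lip(f_k)\le\sigma^{1/k}$. By Proposition \ref{tools}(b),
\[
f_k(a)\le C\bigl(\sqrt k+\sigma^{1/k}\zeta_k\bigr),
\]
where $\zeta_k\ge0$ and $\PP(\zeta_k>u)\le2e^{-u^2}$. In particular $\|\zeta_k^{2k}\|_{L^2}\le(Ck)^k$. The Cauchy--Schwarz inequality now yields
\[
\E[H\ip az^{2k}]=\E[Hf_k(a)^{2k}]\le(C'k)^k\bigl(\E H+\sigma^2\|H\|_{L^2}\bigr).
\]
Expand the exponential, use $k^k\le e^kk!$, and take $C_1^2\ge2eC'$.
\end{proof}

The second lemma produces well spread directions. For a finitely supported probability measure $\nu$ on $\R^n$ and a set $B$ with $\nu(B)>0$, let $\Sigma_B$ be the covariance matrix of $\nu(\cdot\mid B)$.

\begin{lemma}\label{pin}
Suppose that the support of $\nu$ has diameter at most $\delta$, and let $N\ge1$ be an integer. The support has a partition $\mathscr Q$ with $|\mathscr Q|\le N^N$ and
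\[
\sum_{B\in\mathscr Q}\nu(B)\|\Sigma_B\|\le\frac{2\delta^2}{N}.
\]
\end{lemma}

\begin{proof}
Let $\mathscr Q_0$ be the trivial partition. To obtain $\mathscr Q_{j+1}$, take for each $B\in\mathscr Q_j$ a top unit eigenvector $e$ of $\Sigma_B$, and cut $B$ into at most $N$ slabs $B'$ of width $\delta/N$ orthogonal to $e$. By the law of total covariance, the matrix
\[
\Sigma_B-\sum_{B'}\nu(B'\mid B)\Sigma_{B'}
\]
is positive semidefinite. Its quadratic form at $e$, and hence its trace, is at least $\|\Sigma_B\|-\delta^2/N^2$. Average over $B$ and sum over $j$. The traces telescope, and the initial trace is at most $\delta^2$, so
\[
\sum_{j=0}^{N-1}\sum_{B\in\mathscr Q_j}\nu(B)\|\Sigma_B\|\le\delta^2+\frac{\delta^2}{N}.
\]
One of $\mathscr Q_0,\dots,\mathscr Q_{N-1}$ therefore has the required property.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}(i)}\label{upper}

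Fix $0<p\le1$. We first record some elementary properties.
\begin{enumerate}[label=(\alph*)]
\item For $\eta\le\eta'$ we have $M_p(\eta')\le M_p(\eta)\le(\eta'/\eta)^{1-p}M_p(\eta')$. Thus $M_p$ is continuous and nonincreasing, while $\eta^{1-p}M_p(\eta)$ is nondecreasing. Since $\E|X|\le1$ for $X\in\mathscr X$, Jensen's inequality gives
\[
(1+\eta)^{p-1}\le M_p(\eta)\le\eta^{p-1}.
\]
Hence (\ref{Lambda}) has a unique solution $\eta$, and $\Lambda_p$ is nonincreasing.

\item Let $0<\epsilon\le1$, and let $\eta$ solve (\ref{Lambda}). By (a), $\eta^2/(1+\eta)\le\epsilon\le\eta$. Therefore $\eta\le2$, and
\begin{equation}\label{range}
\epsilon\le\eta\le\sqrt{3\epsilon},\qquad \tfrac13\le\Lambda_p(\epsilon)\le\epsilon^{p-1}.
\end{equation}
Moreover, $\epsilon\Lambda_p(\epsilon)=\eta^p(\eta^{1-p}M_p(\eta))^2$ is nondecreasing in $\epsilon$.

\item Every $X\in\mathscr X$ has $\E X^2=1$ and $\E X^4\le C$. By the Paley--Zygmund and Jensen inequalities,
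\begin{equation}\label{moment}
c\le\E|X|^p\le1 .
\end{equation}
\end{enumerate}

The main work concerns the $p$th powers on the sphere. Define
\[
F(x)=\|Ax\|_p^p-m\,\E|A_1x|^p .
\]

\begin{proposition}\label{power}
Let $1\le\Gamma\le\sqrt m$, and let $T\subseteq S^{n-1}$ satisfy $\gamma(T)\le\Gamma$. With probability at least $1-2e^{-\Gamma^2}$,
\[
\sup_{x\in T}|F(x)|\le C\,\Lambda_p(\Gamma/\sqrt m)\,\sqrt m\,\Gamma .
\]
\end{proposition}

We prove this in Cases 1 and 2, and deduce Theorem \ref{main}(i) in Case 3. In the first two cases $\Gamma\in[1,\sqrt m]$ is fixed, $\epsilon=\Gamma/\sqrt m$, $\eta$ solves (\ref{Lambda}), and $M=M_p(\eta)=\Lambda_p(\epsilon)$. We use the weights
\[
W(t)=(|t|+\eta)^{p-1},\qquad W_l(t)=(|t|+\eta+\tau_l)^{p-1},\qquad\text{where }\tau_l=2^{-2l/3}.
\]
They act on vectors coordinatewise. By the definition of $M$,
\begin{equation}\label{Wmoment}
\E W_l(A_1y)^2\le\E W(A_1y)^2\le4M^2\qquad\text{if }\tfrac12\le\|y\|_2\le1 .
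\end{equation}
Put $s_*=\max W=\eta^{p-1}$. The equation $\eta^{2-p}M=\epsilon$ gives
\begin{equation}\label{dstar}
d_*:=\frac{mM^2}{s_*^2}=\frac{\Gamma^2}{\eta^2}\ge\frac{\Gamma^2}{4}.
\end{equation}

\subsubsection{Case 1: Sets with an Adapted Chain}

\begin{definition}
Let $L\ge1$. An \emph{$L$-adapted chain} for a finite set $T\subseteq S^{n-1}$ consists of an integer $l_0$ with $\Gamma^2\le2^{l_0}\le L\Gamma^2$ and maps
\[
y_l:T\to\{y:\tfrac12\le\|y\|_2\le1\},\qquad\rho_l:T\to[\tau_l,\infty),\qquad l\ge l_0,
\]
with the following properties.
\begin{enumerate}[label=(C\arabic*)]
\item The triple $(y_l,y_{l+1},\rho_l)$ takes at most $\exp(L2^l)$ values, and $y_l(x)=x$ for all large $l$.
\item $\sum_{l\ge l_0}2^{l/2}\rho_l(x)\le L\Gamma$ for every $x\in T$.
\item For every $x\in T$ and $l\ge l_0$,
\[
\E\Bigl[W_l(A_1y_l(x))^2\exp\Bigl(\frac{|A_1(y_{l+1}(x)-y_l(x))|^2}{\rho_l(x)^2}\Bigr)\Bigr]\le5M^2 .
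\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{case1}
If $T$ has an $L$-adapted chain, then with probability at least $1-e^{-\Gamma^2}$,
\[
\sup_{x\in T}|F(x)|\le C_{K,L}\,M\sqrt m\,\Gamma .
\]
\end{lemma}

\begin{proof}
In this proof $C$ may also depend on $L$. Put $h_l=(L+5)2^l$. For each $l\ge l_0$ and each value of the triple in (C1), we will use at most five estimates, each failing with probability at most $2e^{-h_l}$. They all hold outside an event of probability at most
\[
10\sum_{l\ge l_0}e^{-5\cdot2^l}\le20e^{-5\Gamma^2}\le e^{-\Gamma^2}.
\]

For a fixed triple, write
\[
V_i=W_l(A_iy_l),\qquad U_i=1+\frac{|A_i(y_{l+1}-y_l)|}{\rho_l}.
\]
From (C3) and the bound $t^k\le k!\,e^{(1+t^2)/2}$ for $t\ge0$, we get
\begin{equation}\label{VU}
\E V_i^2e^{U_i^2/2}\le14M^2,\qquad \E V_i^2U_i^k\le24\,k!\,M^2\quad(k\ge1).
\end{equation}
We have $e^{\lambda t}\le1+\lambda e^t$ for $0\le\lambda\le1$. Hence, for a fixed $s>0$,
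\[
\E\exp\bigl(\tfrac12\min\{V_i^2/s^2,1\}\,U_i^2\bigr)\le1+14M^2/s^2 .
\]
By independence and Markov's inequality, with probability at least $1-e^{-h_l}$,
\begin{equation}\label{basic}
\sum_{i=1}^m\min\{V_i^2/s^2,1\}\,U_i^2\le\frac{28\,mM^2}{s^2}+2h_l .
\end{equation}

\paragraph{Step 1.} We show that the empirical weights are bounded along every chain:
\begin{equation}\label{weights}
\|W(Ay_l(x))\|_2\le CM\sqrt m\qquad\text{for all }x\in T,\ l\ge l_0 .
\end{equation}
Let $l_*$ be the least $l\ge l_0$ with $2^l\ge d_*$. By (\ref{dstar}), $2^{l_*}\le4Ld_*$.

Suppose first that $l\le l_*$. Since $e^t\le1+2t$ on $[0,1]$, (\ref{Wmoment}) gives
\[
\E\exp\bigl(\|W(Ay_l)\|_2^2/s_*^2\bigr)\le e^{8d_*}.
\]
So, with probability at least $1-e^{-h_l}$, we have $\|W(Ay_l)\|_2^2\le s_*^2(8d_*+h_l)\le CmM^2$.

Now let $l\ge l_*$. Then $\tau_l\le2^{-l/2}\le\eta/\Gamma\le\eta$, and so $W\le2W_l$. We will use the inequality
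\begin{equation}\label{ratio}
|q^\alpha-1|\le|q-1|\qquad(q>0,\ 0\le\alpha\le1).
\end{equation}
With $q=(|t|+\eta)/(|t'|+\eta)$ and $\alpha=1-p$, it gives $|W(t')-W(t)|\le W(t)|t'-t|/\eta$. Since $V_i\le s_*$, applying (\ref{basic}) with $s=s_*$ yields
\[
\|W(Ay_{l+1})-W(Ay_l)\|_2\le\frac{2\rho_l}{\eta}\Bigl(\sum_iV_i^2U_i^2\Bigr)^{1/2}\le\frac{Cs_*}{\eta}\,2^{l/2}\rho_l .
\]
By (C2) and (\ref{dstar}), these increments sum to at most $Cs_*\Gamma/\eta=CM\sqrt m$. This proves (\ref{weights}).

\paragraph{Step 2.} Let $\phi(t)=\max\{|t|,\eta\}^p$ and $\widetilde F(y)=\sum_i[\phi(A_iy)-\E\phi(A_iy)]$. We show that
\begin{equation}\label{link}
|\widetilde F(y_{l+1})-\widetilde F(y_l)|\le CM\sqrt m\,2^{l/2}\rho_l .
\end{equation}
We begin with the pointwise bound
\begin{equation}\label{pointwise}
|\phi(t')-\phi(t)|\le3\bigl(|t'-t|+\tau_l\bigr)W_l(t).
\end{equation}
Put $w=\max\{|t|,\eta\}$. If $w\ge\tau_l$, the left side is at most $w^{p-1}|t'-t|$ by (\ref{ratio}), and $w^{p-1}\le3W_l(t)$. If $w<\tau_l$, it is at most $|t'-t|^p\le(|t'-t|+\tau_l)\tau_l^{p-1}$, and $\tau_l^{p-1}\le3W_l(t)$. This proves (\ref{pointwise}).

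As $\rho_l\ge\tau_l$, the variables $Y_i=\phi(A_iy_{l+1})-\phi(A_iy_l)$ satisfy $|Y_i|\le3\rho_lV_iU_i$. Set
\[
s=M\sqrt m\,2^{-l/2},\qquad Y_i'=Y_i\mathbf 1_{\{V_i\le s\}},\qquad Y_i''=Y_i\mathbf 1_{\{V_i>s\}}.
\]
By (\ref{VU}), $\E|Y_i'|^k\le24\,k!\,(3\rho_l)^ks^{k-2}M^2$ for $k\ge2$. Bernstein's inequality gives, with probability at least $1-2e^{-h_l}$,
\[
\Bigl|\sum_i(Y_i'-\E Y_i')\Bigr|\le C\rho_l\bigl(M\sqrt{mh_l}+sh_l\bigr)\le CM\sqrt m\,2^{l/2}\rho_l .
\]
For the means of the remaining terms, (\ref{VU}) gives
\[
\sum_i\E|Y_i''|\le\frac{3\rho_lm}{s}\,\E V_1^2U_1\le CM\sqrt m\,2^{l/2}\rho_l .
\]
For the terms themselves, we combine $W_l\le W$, (\ref{weights}) and (\ref{basic}):
\[
\sum_i|Y_i''|\le3\rho_l\,\|W(Ay_l)\|_2\Bigl(\sum_i\mathbf 1_{\{V_i>s\}}U_i^2\Bigr)^{1/2}\le CM\sqrt m\,2^{l/2}\rho_l .
\]
The last three displays prove (\ref{link}).

\paragraph{Step 3.} It remains to treat the start of the chain and to remove the truncation. We have $0\le\phi(t)\le2+|t|$ and $h_{l_0}\le C\Gamma^2\le Cm$. By Bernstein's inequality, $|\widetilde F(y_{l_0})|\le C\sqrt m\,\Gamma$ with probability at least $1-2e^{-h_{l_0}}$. Since $M\ge1/3$, summing (\ref{link}) and using (C1) and (C2) gives
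\[
\sup_{x\in T}|\widetilde F(x)|\le CM\sqrt m\,\Gamma .
\]
Finally,
\[
0\le\phi(t)-|t|^p\le\eta^p\mathbf 1_{\{|t|\le\eta\}}\le4\eta^{2-p}W(t)^2 .
\]
By (\ref{Wmoment}), and by (\ref{weights}) for large $l$, every $x\in T$ satisfies
\[
|F(x)-\widetilde F(x)|\le C\eta^{2-p}mM^2=CM\sqrt m\,\Gamma. \qedhere
\]
\end{proof}

\subsubsection{Case 2: Subsets of the Sphere}

We do not construct an adapted chain for all of $T$. It is enough to do so for half of $T$, provided that the half can be measured by any given probability measure.

\begin{lemma}\label{case2}
There is $L$, depending only on $K$, with the following property. Let $T\subseteq S^{n-1}$ be finite with $\gamma(T)\le\Gamma$, and let $\nu$ be a probability measure on $T$. Then some $T'\subseteq T$ with $\nu(T')\ge1/2$ has an $L$-adapted chain.
\end{lemma}

\begin{proof}
We may assume that $T$ is the support of $\nu$. Take the partitions $\mathscr A_l$ of Proposition \ref{tools}(a), and let $l_0$ be the least integer with $2^{l_0/2}\ge2C_0\Gamma$. Then $\diam\mathscr A_l(x)\le1/2$ for $l\ge l_0$. Put $\delta_l(x)=\diam\mathscr A_l(x)+\tau_l$. Since $\sum_{l\ge0}2^{l/2}\tau_l<\infty$ and $\Gamma\ge1$,
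\begin{equation}\label{deltas}
\sup_{x\in T}\sum_{l\ge l_0}2^{l/2}\delta_l(x)\le C\Gamma .
\end{equation}

Starting from $\mathscr P_{l_0-1}=\{T\}$, we define partitions $\mathscr P_l$ recursively. Let $E$ be a cell of the common refinement of $\mathscr P_{l-1}$ and $\mathscr A_l$. The function $\delta_l$ is constant on $E$. Apply Lemma \ref{pin} to $\nu(\cdot\mid E)$ with $\delta=\delta_l$ and $N=\lceil1/\tau_l\rceil$. The resulting cells, for all $E$, form $\mathscr P_l$. Then
\[
\log|\mathscr P_l|\le\log|\mathscr P_{l-1}|+2^l+N\log N ,
\]
so $\log|\mathscr P_l|\le C2^l$. For each $E$ as above,
\begin{equation}\label{spread}
\sum_{B\in\mathscr P_l,\ B\subseteq E}\nu(B\mid E)\,\|\Sigma_B\|\le2\tau_l\delta_l^2 .
\end{equation}

Let $y_l(x)$ be the $\nu$-barycenter of the cell of $\mathscr P_l$ containing $x$, and let $z_l=y_{l+1}-y_l$. The points $x$, $y_l(x)$ and $y_{l+1}(x)$ lie in the convex hull of $\mathscr A_l(x)$. Therefore $1/2\le\|y_l\|_2\le1$ and $\|z_l\|_2\le\delta_l$. As $T$ is finite, $y_l(x)=x$ for large $l$. Define
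\[
b_l(x)=1+\frac1{M^2}\,\E\Bigl[W_l(A_1y_l(x))^2\exp\Bigl(\frac{|A_1z_l(x)|^2}{C_1^2\delta_l(x)^2}\Bigr)\Bigr],
\qquad\rho_l=C_1\delta_lb_l .
\]
Clearly $\rho_l\ge\tau_l$. The triple $(y_l,y_{l+1},\rho_l)$ is constant on the cells of $\mathscr P_{l+1}$, which gives (C1). The inequality $e^{t/b^2}\le1+e^t/b^2$ for $b\ge1$, together with (\ref{Wmoment}), gives (C3).

To obtain (C2), fix $B\in\mathscr P_l$ and draw $x$ from $\nu(\cdot\mid B)$, independently of $A$. Then $y_l(x)$ and $\delta_l(x)$ are constant. The vector $z_l(x)$ is the conditional expectation of $x-y_l(x)$ given $\mathscr P_{l+1}$, so $\E z_lz_l^{\mathsf T}\preceq\Sigma_B$. The function $H=W_l(A_1y_l)^2$ satisfies
\[
\E H\le4M^2,\qquad\|H\|_{L^2}\le\tau_l^{p-1}\cdot2M\le\frac{6M^2}{\tau_l},
\]
where we used $M\ge1/3$. Lemma \ref{decouple}, applied to $z=z_l/\delta_l$, gives
\[
\E_\nu[b_l\mid B]\le9+\frac{12\|\Sigma_B\|}{\tau_l\delta_l^2}.
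\]
By (\ref{spread}), $\E_\nu[b_l\mid E]\le33$. Hence $\E_\nu\rho_l\le33C_1\E_\nu\delta_l$, and (\ref{deltas}) yields
\[
\E_\nu\sum_{l\ge l_0}2^{l/2}\rho_l\le C\Gamma .
\]
By Markov's inequality, the sum is at most $2C\Gamma$ on a set $T'$ with $\nu(T')\ge1/2$. The restrictions of $y_l$ and $\rho_l$ to $T'$ form the required chain.
\end{proof}

\begin{proof}[Proof of Proposition \ref{power}]
By the continuity of $F$ and monotone convergence, we may assume that $T$ is finite. With $L$ from Lemma \ref{case2}, let $t=C_{K,L}M\sqrt m\,\Gamma$ be the bound in Lemma \ref{case1}. Suppose that the event $\Omega=\{\max_T|F|>t\}$ has positive probability. Let $\hat x$ maximize $|F|$ over $T$, with ties broken by a fixed ordering, and let $\nu$ be the law of $\hat x$ conditional on $\Omega$.

The measure $\nu$ is deterministic, and so is the set $T'$ that Lemma \ref{case2} assigns to it. By Lemma \ref{case1},
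\[
\tfrac12\PP(\Omega)\le\PP(\Omega,\ \hat x\in T')\le\PP\bigl(\max_{T'}|F|>t\bigr)\le e^{-\Gamma^2}. \qedhere
\]
\end{proof}

\subsubsection{Case 3: General Sets}

We claim that, for $S\subseteq S^{n-1}$ and any $\Gamma\ge\max\{1,\gamma(S)\}$,
\begin{equation}\label{sphere}
\PP\Bigl(\Delta_p(S)>C_{p,K}\,\Lambda_p(\Gamma/\sqrt m)\,m^{\frac1p-\frac12}\,\Gamma\Bigr)\le2e^{-\Gamma^2}.
\end{equation}
Suppose that $\epsilon=\Gamma/\sqrt m\le1$. On the event of Proposition \ref{power}, the numbers $m^{-1}\|Ax\|_p^p$ and $\E|A_1x|^p$ differ by at most $C\epsilon\Lambda_p(\epsilon)$. By (\ref{range}) and (\ref{moment}), both lie in $[0,1+C]$. The map $t\mapsto t^{1/p}$ is Lipschitz on this interval, and (\ref{sphere}) follows. If $\Gamma>\sqrt m$, then (\ref{sphere}) follows from Proposition \ref{tools}(c) with $u=\Gamma$, because $\|Ax\|_p\le m^{1/p-1/2}\|Ax\|_2$, $\|A_1x\|_{L^p}\le1$ and $\Lambda_p\ge1/3$.

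Now let $T$ be bounded. By homogeneity we may take $\rad(T)=1$, and then $\gamma(T)\ge\sqrt{2/\pi}$. For $u\ge0$ and integers $j\ge0$, set
\[
S_j=\Bigl\{\frac{x}{\|x\|_2}:x\in T,\ 2^{-j-1}<\|x\|_2\le2^{-j}\Bigr\},\qquad\Gamma_j=2^{j+1}(\gamma(T)+u).
\]
We discard the empty sets $S_j$. Then $\Gamma_j\ge\max\{1,\gamma(S_j)\}$ and $\Delta_p(T)\le\sup_j2^{-j}\Delta_p(S_j)$. Also $\sum_j2e^{-\Gamma_j^2}\le e^{-u^2}$. Apply (\ref{sphere}) to each $S_j$ and recall that $\Lambda_p$ is nonincreasing. With probability at least $1-e^{-u^2}$,
\[
\Delta_p(T)\le2C_{p,K}\,\Lambda_p(\gamma(T)/\sqrt m)\,m^{\frac1p-\frac12}\,(\gamma(T)+u).
\]
Since $\gamma(T)\ge\sqrt{2/\pi}$, this implies (\ref{goal}). The two centerings differ by at most $\E\Delta_p(T)$ at every $x\in T$, which proves the last assertion of Theorem \ref{main}(i). \qed

\subsection{Proof of Theorem \ref{main}(ii)}

The upper bound follows from part (i), since $\epsilon\Lambda_p(\epsilon)$ is nondecreasing. For the lower bound, define $\epsilon$, $\eta$, $M$, $W$ and $s_*$ from $\Gamma$ as in Section \ref{upper}. Choose $k$ and $x_0\in S^{k-1}$ such that $X=\sum_j(x_0)_j\xi_j$ satisfies $\E W(X)^2\ge M^2/4$.

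\paragraph{Step 1.} We reduce the problem to a perturbation of a single vector. Let $r=\Gamma/2$. For $N>r^2$, consider the spherical cap
\[
T_N=\Bigl\{\bigl((1-\|y\|_2^2)^{1/2}x_0,\ y\bigr):y\in\R^N,\ \|y\|_2\le r/\sqrt N\Bigr\}\subseteq S^{k+N-1}.
\]
It satisfies $\gamma(T_N)\le1+r\le\Gamma$. Realize all the matrices on one infinite array, write $A=(A',A''_N)$ according to the two blocks of coordinates, and put $v=A'x_0$. The coordinates of $v$ are independent copies of $X$.

By the law of large numbers, $N^{-1}A''_N(A''_N)^{\mathsf T}\to I_m$ almost surely. Consequently $AT_N$ converges in the Hausdorff metric to the ball $\{v+z:\|z\|_2\le r\}$. Moreover,
\[
\bigl|\E|A_1x|^p-\E|A_1x'|^p\bigr|\le\|x-x'\|_2^p ,
\]
so the centering in $\Delta_p(T_N)$ converges, uniformly on $T_N$, to the constant $m^{1/p}\|X\|_{L^p}$. By Fatou's lemma,
\begin{equation}\label{cap}
\liminf_{N\to\infty}\E\Delta_p(T_N)\ge\frac12\,\E\sup_{\|z\|_2\le r}\bigl(\|v+z\|_p-\|v\|_p\bigr).
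\end{equation}
The supremum on the right is nonnegative. It therefore suffices to show that it is at least $c_{p,K}m^{1/p}\epsilon M$ with probability at least $1/40$.

\paragraph{Step 2.} Let $Z=\|W(v)\|_2^2$. Then $\E Z\ge mM^2/4$. By (\ref{dstar}) and $\Gamma\ge2$, we have $s_*^2\le mM^2$, so $\operatorname{Var}Z\le s_*^2\,\E Z\le4(\E Z)^2$. The Paley--Zygmund inequality gives
\[
\PP(Z\ge mM^2/8)\ge1/20 .
\]
Let $z_i$ have the same sign as $v_i$ (positive if $v_i=0$) and absolute value
\[
|z_i|=\frac{r\,W(v_i)}{\max\{\sqrt Z,\ M\sqrt m\}}.
\]
Then $\|z\|_2\le r$ and $|z_i|\le rs_*/(M\sqrt m)=\eta/2$. By concavity, $|v_i+z_i|^p-|v_i|^p\ge p|z_i|W(v_i)$. Put $\alpha=m^{-1}\|v\|_p^p$ and $\beta=m^{-1}\|v+z\|_p^p$. On the event $\{Z\ge mM^2/8\}$,
\begin{equation}\label{gain}
\beta-\alpha\ge\frac{prZ}{m\max\{\sqrt Z,\ M\sqrt m\}}\ge\frac{p\,\epsilon M}{16}.
\end{equation}

We also need a lower bound on $\beta$. By (\ref{moment}), $\E\alpha\ge c$, and $\operatorname{Var}\alpha\le1/m$. So there is $m_0=m_0(K)$ such that, for $m\ge m_0$, we have $\beta\ge\alpha\ge c/2$ with probability at least $39/40$. For $m<m_0$ we have $\epsilon\ge2/\sqrt{m_0}$, and (\ref{gain}) itself gives $\beta\ge c_{p,K}$. In both cases, with probability at least $1/40$,
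\[
m^{-1/p}\bigl(\|v+z\|_p-\|v\|_p\bigr)=\beta^{1/p}-\alpha^{1/p}\ge\beta^{\frac1p-1}(\beta-\alpha)\ge c_{p,K}\,\epsilon M .
\]
Together with (\ref{cap}), this completes the proof. \qed

\subsection{Proof of Corollary \ref{iff}}

For $p\ge1$, condition (\ref{condition}) holds because the family $\mathscr X$ is uniformly sub-Gaussian, and (\ref{SWineq}) is Theorem \ref{old}. Let $p<1$. By (\ref{range}), $\eta\to0$ as $\epsilon\to0$. Monotone convergence gives
\[
\sup_{\epsilon>0}\Lambda_p(\epsilon)^2=\lim_{\epsilon\to0}\Lambda_p(\epsilon)^2=\sup_{X\in\mathscr X}\E|X|^{2p-2}.
\]
If this is finite, (\ref{SWineq}) follows from Theorem \ref{main}(i). Conversely, (\ref{SWineq}) and Theorem \ref{main}(ii) with $\Gamma=2$ imply that $\Lambda_p(2/\sqrt m)$ stays bounded as $m\to\infty$. \qed

\subsection{Proof of Corollary \ref{rates}}

For $0<\eta\le2$, let
\[
I(\eta)=\int_0^1(t+\eta)^{2p-2}\,dt\asymp
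\begin{cases}
1, &\text{if } p>1/2,\\
\log(1+1/\eta), &\text{if } p=1/2,\\
\eta^{2p-1}, &\text{if } p<1/2.
\end{cases}
\]
By the central limit theorem, a standard Gaussian variable is a weak limit of members of $\mathscr X$. Hence, for every law, $M_p(\eta)$ is at least its value for Gaussian entries. In particular $M_p(\eta)^2\ge cI(\eta)$.

If the density of $\xi$ is bounded by $D$, then every $X\in\mathscr X$ has density bounded by $\sqrt2D$ \cite[Theorem 1.2]{RV}. Therefore $M_p(\eta)^2\le1+2\sqrt2D\,I(\eta)$. As $I(\eta)\ge1/9$, we get $M_p(\eta)^2\asymp I(\eta)$. For $p\ge1/2$, (\ref{densityrates}) now follows from $\epsilon\le\eta\le\sqrt{3\epsilon}$. For $p<1/2$, (\ref{Lambda}) reads $\epsilon\asymp\eta^{3/2}$, so
\[
\epsilon\Lambda_p(\epsilon)\asymp\eta^{1+p}\asymp\epsilon^{2(1+p)/3}.
\]

Enlarging $M_p$ decreases the solution $\eta$ of (\ref{Lambda}), and hence increases $\Lambda_p(\epsilon)=\epsilon\eta^{p-2}$. So the Gaussian rates are lower bounds for every law.

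Finally, if $\xi$ has an atom, then $(\xi_1-\xi_2)/\sqrt2\in\mathscr X$ has an atom at zero. Thus $M_p(\eta)\asymp\eta^{p-1}$, $\eta\asymp\epsilon$, and $\epsilon\Lambda_p(\epsilon)\asymp\epsilon^p$. \qed

\subsection{Proof of Corollary \ref{JL}}

Apply (\ref{sphere}) to the set of normalized differences, and put $\epsilon=\Gamma/\sqrt m$. By (\ref{moment}), with probability at least $1-2e^{-\Gamma^2}$, every ratio in the statement differs from $1$ by at most $C_{p,K}\,\epsilon\Lambda_p(\epsilon)$. If the constant in the assumption on $m$ is large enough, this is at most $\theta$. For a bounded density we use (\ref{densityrates}), and for an arbitrary law we use $\epsilon\Lambda_p(\epsilon)\le\epsilon^p$ from (\ref{range}). \qed

\end{document}
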